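# Nearly Linear Sample Complexity for Nonoverlapping Sigmoidal Networks at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonoverlapping neural network no value is used twice, so the underlying graph is a tree. For sigmoidal networks of this kind with $N$ nodes, Schmitt placed the Vapnik-Chervonenkis dimension between $\Omega(N\log N)$ and $O(N^4)$. This left open whether they need fewer examples than general sigmoidal networks, whose VC dimension can be quadratic. We prove that they do, at every precision from $N$ bits up to $2^{o(N/\log N)}$ bits. If classifications have to withstand an error $\delta$ at each node, then the VC dimension of the class of all nonoverlapping sigmoidal networks is

$$O\big(N\log N\,(\log N+\log\log(1/\delta))\big).$$

Neither the depth nor the weights are restricted. For polynomially many bits this is within a factor $\log N$ of Schmitt's lower bound. The proof rests on a depth reduction theorem: a sigmoidal tree of any depth, viewed as a function of its weights and inputs, is approximated with exponential accuracy by a rational function of quasi-polynomial degree. For general networks it follows that, at polynomial precision, the number of levels at which values are reused takes the place of the depth. The case of infinite precision remains open.

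**Keywords:** Neural networks, read-once formulas, sigmoidal gates, depth reduction, rational approximation, Vapnik-Chervonenkis dimension

## 1 Introduction

Restricting the connectivity of a neural network should reduce the number of examples needed to train it. Nonoverlapping networks, in which every node feeds at most one other node, are the natural test of this expectation. For threshold gates the saving turns out to be no more than the number of weights suggests. The class of nonoverlapping threshold networks on $n$ inputs has Vapnik-Chervonenkis (VC) dimension $\Theta(n\log n)$ (Hancock et al., 1994; Schmitt, 1999).

For sigmoidal gates much more is at stake, since a general network with $W$ weights can have VC dimension $\Omega(W^2)$ (Koiran and Sontag, 1997). Schmitt (1999) observed that the construction behind this bound breaks down in trees. He obtained the bounds $\Omega(N\log N)$ and $O(N^4)$ for nonoverlapping sigmoidal networks with $N$ nodes,[^1] and he asked for a reduction of this gap and for results on other common gates.

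[^1]: Schmitt counts inputs and assumes that there are $O(n)$ weights. We count nodes, so that long chains of gates of in-degree one are accounted for.

We recall the relevant upper bounds. The bound $O(N^4)$ comes from the theorem of Karpinski and Macintyre (1997) and makes no use of the tree structure; see (Li et al., 2026) for a recent account of how little is known about unrestricted sigmoidal networks. Nearly linear bounds are known for depth two with bounded integer inputs (Bartlett and Williamson, 1996). With bounded weights and a margin, counting parameters gives a bound proportional to the number of weights times the depth (Anthony and Bartlett, 1999, Chapter 14). The same product governs piecewise linear networks (Bartlett et al., 2019). For unbounded weights and noisy gates there are bounds proportional to the number of weights times the logarithm of the inverse noise level (Fathollah Pour and Ashtiani, 2023). For a tree of linear depth that computes with $N$ bits, none of these results gives less than $N^2$.

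In this article we bound the VC dimension of the classifications that survive an error $\delta$ at every node. This quantity equals the ordinary VC dimension once $\delta$ is small enough. For nonoverlapping networks of threshold, sigmoidal and linear gates with arbitrary real weights we show that it is $O(N\log N(\log N+\log\log(1/\delta)))$. Thus the number of bits of precision enters only through its logarithm. At $\delta=2^{-N}$ the bound is $O(N\log^2N)$, whereas general sigmoidal networks with $O(N)$ weights attain $\Omega(N^2)$. We do not improve the bound $O(N^4)$ at infinite precision. We do show that shattering $N^{1+\varepsilon}$ points would take $2^{\Omega(N^\varepsilon/\log N)}$ bits.

Our method combines two classical ones. The first is the approximation of gates by rational functions (Paturi and Saks, 1994; Siu et al., 1994; Telgarsky, 2017). Applied gate by gate, it yields a degree exponential in the depth. The second is the balancing of formulas (Spira, 1971; Brent, 1974). It needs a short description of the function computed along a path, such as a linear fractional map, and compositions of sigmoids have no such closed form.

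We show that monotonicity provides a substitute. The graph of the function computed along a path has a parametrization that is holomorphic in a strip of inverse polynomial width, whatever the weights are. Two such parametrizations can be merged by one contour integral. The idea of parametrizing a monotone relation by the sum of its coordinates goes back to Minty (1962). Quotients of contour integrals are a standard means of locating zeros (see, e.g., Austin et al., 2014).

Section 2 contains the definitions. In Section 3 we prove the approximation theorem, and in Section 4 we derive the bounds on the sample complexity. Section 5 extends them to networks with limited overlap and shows that the dependence on the overlap is optimal. Section 6 is a note showing that monotonicity of the gates cannot be dropped.

## 2 Basic Definitions

A *network* is a directed acyclic graph with $n$ *input nodes*. All other nodes are *gates*, and one gate is the *output node*. Each gate $v$ has at least one predecessor. It computes the *net input* $z_v=\sum_{u\to v}w_{uv}h_u-t_v$ and the *value* $h_v=g_v(z_v)$. The value of an input node is the corresponding input. The weights $w_{uv}$ and thresholds $t_v$ are the *parameters*.

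A *threshold gate* uses $g_v(z)=1$ for $z\ge0$ and $g_v(z)=0$ otherwise. A *sigmoidal gate* uses $\sigma(z)=1/(1+e^{-z})$, and a *linear gate* uses the identity. An input is classified as 1 if the output value is at least $1/2$, and as 0 otherwise. The network is *nonoverlapping* if it is a tree directed towards the output node. We write $\mathcal T_{n,N}$ for the class of all nonoverlapping networks of threshold, sigmoidal and linear gates with $n$ inputs and at most $N$ nodes. We write $\log$ for the binary logarithm.

We express finite precision by partial classifiers (cf. Alon et al., 2021). A class of partial $\{0,1\}$-valued functions *shatters* a set if every dichotomy of the set is induced by a member defined on the whole set. Its *VC dimension* is the largest size of a shattered set. A class $\mathcal H$ of total functions *extends* it if each of its members is a restriction of some member of $\mathcal H$. Its VC dimension is then at most $\mathrm{VCdim}(\mathcal H)$. We use two kinds of partial classifiers.

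- Let $0<\delta\le1/4$. In a *$\delta$-perturbed computation* the value of each node, including the input and output nodes, may be changed by at most $\delta$ before it is passed on (cf. Casey, 1996; Maass and Orponen, 1998). The *$\delta$-robust classifier* of a network is defined at those $x\in[-1,1]^n$ that receive the same classification in all such computations. We write $\mathrm{VCdim}_\delta$ for the resulting VC dimension. The parameters are unrestricted.
- Let $B\ge2$, and let $f$ be the real output of a network with parameters in $[-e^B,e^B]$. Its *$B$-margin classifier* is defined at those $x\in[-e^B,e^B]^n$ for which $|f(x)-1/2|\ge e^{-B}$.

We have $\mathrm{VCdim}(\mathcal T_{n,N})=\sup_\delta\mathrm{VCdim}_\delta(\mathcal T_{n,N})$. Indeed, a finite shattered set can be scaled into the cube. Ties at threshold gates and at the output can be removed by lowering thresholds slightly. After that, sufficiently small perturbations change no classification.

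A rational function has *degree at most $d$ on a set $\Theta$* if it is a quotient of polynomials of degree at most $d$ whose denominator has no zero in $\Theta$. Substituting $k$ such functions into a rational function of degree $d'$ gives degree at most $kdd'$, provided the outer denominator does not vanish at their values.

We use the following form of the theorem of Warren (1968), given by Goldberg and Jerrum (1995): $m\ge q$ real polynomials of degree at most $d\ge1$ in $q$ variables take at most $(8edm/q)^q$ sign vectors in $\{-,0,+\}^m$. Suppose that $\mathcal H$ is a union of $k$ classes, each defined by one polynomial inequality of degree at most $d$ in $q$ parameters. A shattered set of size $m\ge q$ then satisfies $2^m\le k(8edm/q)^q$. Since $\log y\le y/2+1$, we get

$$\mathrm{VCdim}(\mathcal H)\le 2\log k+2q\log(16ed).\tag{1}$$

Finally, we specify the gates to which our method applies. Let $S_\rho=\{s\in\mathbb C:|\mathrm{Im}\,s|<\rho\}$. Let $\mathcal I(\rho)$ be the set of holomorphic functions $F$ on $S_\rho$ that satisfy $F(\mathbb R)=\mathbb R$ and $\mathrm{Re}\,F'>0$. We call $g:\mathbb R\to\mathbb R$ *admissible* if $|g(0)|\le1$, $0\le g'\le1$, and for every $P\ge4$ the function

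$$s\mapsto g(\sinh s)+e^{-P}\sinh s$$

extends to a member of $\mathcal I(1/(8P))$. If $g$ is admissible, then so is $-g(-z)$. Convex combinations of admissible functions are admissible as well.

**Lemma 1** *The identity, the sigmoid $\sigma$, and the softplus function $\ln(1+e^z)$ are admissible.*

**Proof.** Let $s=a+ib$ with $|b|<1/(8P)$, and let $z=x+iy=\sinh s$. Since $x=\sinh a\cos b$ and $y=\cosh a\sin b$, the point $z$ lies in the simply connected region $|y|<(1+|x|)/(4P)$. This region contains no pole of $\sigma$, so all three functions are holomorphic there. The derivative in question is $(g'(z)+e^{-P})\cosh s$, and $|\arg\cosh s|\le|b|\le1/32$. It therefore suffices to show that $|\arg g'(z)|\le1$ or $|g'(z)|\le e^{-P}/2$. For the identity this is clear.

Suppose that $|x|\le2P$. Then $|y|<1$, and both $\sigma'(z)=(2\cosh(z/2))^{-2}$ and $\sigma(z)$, the derivative of softplus, have argument at most $|y|$ in absolute value. If $|x|>2P$, then $|\sigma'(z)|\le(e^P-e^{-P})^{-2}\le e^{-P}/2$. If $x<-2P$, then $|\sigma(z)|\le(e^{2P}-1)^{-1}\le e^{-P}/2$. If $x>2P$, then $|e^{-z}|<1/2$ and so $|\arg\sigma(z)|<1$. □

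## 3 Rational Approximation of Nonoverlapping Networks

In this section we show that the degree needed to approximate a nonoverlapping network is bounded as if the network had logarithmic depth.

**Theorem 2** *Consider a nonoverlapping architecture with $N$ nodes and admissible gates, prescribe a sign for each weight, and let $B\ge2$. Let $\Theta$ be the set of all vectors of weights, thresholds and inputs with entries in $[-e^B,e^B]$ in which every weight is zero or has its prescribed sign. Then there is a real rational function of degree $(NB)^{O(\log N)}$ on $\Theta$ that differs from the output value by at most $e^{-B}$ on all of $\Theta$. The implied constant is absolute.*

We need an estimate and two lemmas. Let $F\in\mathcal I(\rho)$ and $x\in\mathbb R$. On the disc of radius $\rho$ about $x$, the function $F'/F'(x)$ has positive real part, and it equals 1 at the centre. By the Schwarz lemma it maps the concentric disc of radius $\rho/4$ into the disc with diameter $[3/5,5/3]$. Since $\arcsin(8/17)<1/2$, we have for $|y|\le\rho/4$

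$$\tfrac12F'(x)\le\mathrm{Re}\,F'(x+iy)\le|F'(x+iy)|\le2F'(x),\qquad|\arg F'(x+iy)|<\tfrac12.\tag{2}$$

The first lemma says that joining two monotone curves costs only a constant factor in the width of the strip, regardless of their slopes.

**Lemma 3** *Let $U,V\in\mathcal I(\rho)$. There are holomorphic functions $\alpha,\beta$ on $S_{\rho/4}$ that map $\mathbb R$ onto $\mathbb R$ and satisfy*

$$\alpha(s)+\beta(s)=s,\qquad U(\alpha(s))=V(\beta(s)),\qquad|\alpha'(s)|,|\beta'(s)|\le1.$$

*In particular, $|\mathrm{Im}\,\alpha(s)|$ and $|\mathrm{Im}\,\beta(s)|$ are at most $|\mathrm{Im}\,s|$. Moreover, $F\circ\alpha$ and $F\circ\beta$ belong to $\mathcal I(\rho/4)$ for every $F\in\mathcal I(\rho)$.*

**Proof.** Let $H_s(\zeta)=U(\zeta)-V(s-\zeta)$. Its derivative has positive real part on the convex set $S_\rho\cap(s-S_\rho)$. Integration along segments shows that $H_s$ has at most one zero there. If the zero exists, it is simple. We call it $\alpha(s)$ and put $\beta(s)=s-\alpha(s)$.

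For real $s$ the zero exists and is real. On $\mathbb R$ the function $\alpha$ is the inverse of the increasing bijection $\zeta\mapsto\zeta+V^{-1}(U(\zeta))$, so it maps $\mathbb R$ onto $\mathbb R$. By symmetry, so does $\beta$.

Now start at a real $s$ with $\zeta=\alpha(s)$, move $s$ vertically, and solve

$$\frac{d\zeta}{ds}=\frac1{1+\kappa},\qquad\text{where }\kappa=\frac{U'(\zeta)}{V'(s-\zeta)}.$$

This equation preserves $H_s(\zeta)=0$. As long as $\zeta$ and $s-\zeta$ lie in $S_{\rho/4}$, we have $|\arg\kappa|<1$ by (2). Their derivatives $1/(1+\kappa)$ and $1/(1+\kappa^{-1})$ then have modulus at most 1 and argument in $(-1,1)$. Hence $\zeta$ and $s-\zeta$ stay within distance $|\mathrm{Im}\,s|$ of their real starting points, and the solution continues as long as $s\in S_{\rho/4}$.

Uniqueness and the implicit function theorem show that $\alpha$ is holomorphic. Finally, the derivatives of $F\circ\alpha$ and $F\circ\beta$ are nonzero, and their arguments are less than $1/2+1<\pi/2$ in absolute value. □

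The second lemma evaluates one function at the zero of another. It uses only their values at fixed points, and it makes no case distinctions. We write $Q(R,r)=\{s:|\mathrm{Re}\,s|\le R,\ |\mathrm{Im}\,s|\le r\}$.

**Lemma 4** *Let $Q=Q(R,r)$ with $0<r\le1\le R$, let $M\ge\max(16R,2/r)$, and let $p$ be an integer with $2^{-p}\le M^{-9}$. There are at most $36pR/r$ points $\zeta_k\in2Q$ and coefficients $c_k\in\mathbb C$, depending only on $Q$ and $p$, with the following property. Let $G,H$ be holomorphic on a neighbourhood of $3Q$ with*

$$|G|\le M,\qquad M^{-1}\le\mathrm{Re}\,H'\le|H'|\le M\qquad\text{on }3Q,$$

*and let $H(\zeta^*)=0$ for some $\zeta^*\in Q$. If $|a_k-G(\zeta_k)|\le2^{-p}$ and $|b_k-H(\zeta_k)|\le2^{-p}$ for all $k$, then*

$$\left|\frac{\sum_kc_ka_k/b_k}{\sum_kc_k/b_k}-G(\zeta^*)\right|\le M^92^{-p},\tag{3}$$

*and none of the denominators vanishes.*

**Proof.** Let $\Gamma$ be the boundary of $2Q$. Its length is at most $16R\le M$. On $3Q$ we have $|H(\zeta)|\ge|\zeta-\zeta^*|/M$. By the residue theorem,

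$$I:=\oint_\Gamma\frac{d\zeta}{H(\zeta)}=\frac{2\pi i}{H'(\zeta^*)},\qquad\oint_\Gamma\frac{G(\zeta)}{H(\zeta)}\,d\zeta=G(\zeta^*)\,I.$$

In particular, $|I|\ge6/M$. Every point within distance $r/2$ of $\Gamma$ lies in $3Q$ and has distance at least $r/2$ from $Q$. At such points $|H|\ge M^{-2}$, so both integrands are bounded by $M^3$.

Cut $\Gamma$ into at most $36R/r$ straight segments of length at most $r/2$. On each segment, each integrand differs by at most $2M^32^{-p}$ from its Taylor polynomial of degree $p-1$ at the midpoint. Let $\zeta_k,c_k$ be the nodes and coefficients of the $p$-point Gauss rules on these segments. The rules integrate the Taylor polynomials exactly, and $\sum|c_k|$ equals the length of $\Gamma$. Each quadrature error is therefore at most $4M^42^{-p}$.

Next, $|b_k|\ge M^{-2}/2$, so

$$\left|\frac{a_k}{b_k}-\frac{G(\zeta_k)}{H(\zeta_k)}\right|\le(2M^2+2M^5)2^{-p}\le3M^52^{-p}.$$

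The same bound holds for $|1/b_k-1/H(\zeta_k)|$. Thus the two sums in (3) differ from $G(\zeta^*)I$ and $I$ by at most $4M^62^{-p}\le2/M$. The lower sum has modulus at least $4/M$. The left side of (3) is then at most $(1+M)\cdot4M^62^{-p}\cdot M/4\le M^92^{-p}$. □

**Proof of Theorem 2.** We call a quantity *polynomial* if it is at most $(NB)^c$ for an absolute constant $c$.

*Step 1: Making the network strictly increasing.* Let $\epsilon_v$ be the product of the prescribed signs on the path from $v$ to the output. Replace $h_v$ by $\epsilon_vh_v$, $t_v$ by $\epsilon_vt_v$, $g_v(z)$ by $\epsilon_vg_v(\epsilon_vz)$, and each weight by its absolute value. On $\Theta$ this is a linear change of variables that preserves the output. So we may assume that all weights are nonnegative.

Put $E=4Ne^B$ and $P=B+1+2N\ln E$, which is polynomial. Add $e^{-P}$ to every weight, and replace $g_v$ by $\phi_v(z)=g_v(z)+e^{-P}z$. By induction on the height of a node, all values and net inputs in both networks are at most $E^N\le e^P$ in absolute value. If $d_v$ is the distance between the two values of $v$, then

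$$d_v\le e^{-P}E^{N+1}+(E/4)\max_{u\to v}d_u.$$

Hence the output changes by at most $e^{-P}E^{2N}=e^{-B-1}$.

From now on we work with the new network. Its weights lie in $[e^{-P},e^P]$, and $e^{-P}\le\phi_v'\le2$ on $\mathbb R$.

*Step 2: The curve of a path.* Fix $\theta\in\Theta$. Let $\pi=(v_1,\dots,v_L)$ be a path of gates, directed towards the output, with activation functions $\phi_1,\dots,\phi_L$. For $i\ge2$, let $w_i$ be the weight from $v_{i-1}$ to $v_i$. Let $u_i$ be the rest of the net input of $v_i$, that is, the contribution of its threshold and its other predecessors.

Regard the net input $z_1$ of $v_1$ as a free real variable, and put

$$z_i=w_i\phi_{i-1}(z_{i-1})+u_i,\qquad\tau_i=\operatorname{arsinh}z_i,\qquad s=\tau_1+\dots+\tau_L.$$

Each $\tau_i$ is an increasing diffeomorphism of $\mathbb R$ as a function of $z_1$, and so is $s$. We take $s$ as the independent variable and define

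$$X_\pi(s)=z_1,\qquad Y_\pi(s)=\phi_L(z_L).$$

For $L=1$ these functions are $\sinh$ and $\phi_1\circ\sinh$. They belong to $\mathcal I(1/(8P))$ and do not depend on $\theta$.

Split a longer path into $\pi_1=(v_1,\dots,v_i)$ and $\pi_2=(v_{i+1},\dots,v_L)$, and put

$$U=w_{i+1}Y_{\pi_1}+u_{i+1},\qquad V=X_{\pi_2}.$$

The partial sums $\alpha=\tau_1+\dots+\tau_i$ and $\beta=\tau_{i+1}+\dots+\tau_L$ satisfy $\alpha+\beta=s$ and $U(\alpha)=V(\beta)$. So they are the restrictions to $\mathbb R$ of the functions in Lemma 3, and

$$X_\pi=X_{\pi_1}\circ\alpha,\qquad Y_\pi=Y_{\pi_2}\circ\beta.\tag{4}$$

Split in the middle and apply Lemma 3 inductively. The width of the strip drops by a total factor of at most $4^{\lceil\log L\rceil}\le4N^2$. Thus for every path

$$X_\pi,Y_\pi\in\mathcal I(\rho),\qquad\text{where }\rho=\frac1{32PN^2}.$$

By the identity theorem, (4) then holds on $S_{\rho/4}$ for every split, balanced or not.

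*Step 3: Bounds for the curves.* Put $A=4NP$. For real $s$ the derivatives $\tau_i'$ are positive and add up to 1. Hence each $\tau_i$ and each partial sum is 1-Lipschitz.

Let $s^*$ be the value of $s$ in the actual computation of the network. There $|\tau_i|\le P+1$ for all $i$. It follows that

$$|s^*|\le N(P+1),\qquad|\alpha(0)|\le2N(P+1)\le A-1,\qquad|\tau_i(s)|\le|s|+A.\tag{5}$$

The quotient

$$\frac{\tau_i'}{\tau_{i-1}'}=w_i\,\phi_{i-1}'(z_{i-1})\,\frac{\cosh\tau_{i-1}}{\cosh\tau_i}$$

therefore lies between $e^{-(|s|+2A)}$ and $e^{|s|+2A}$. The largest $\tau_i'$ is at least $1/N$, so

$$N^{-1}e^{-N(|s|+2A)}\le\tau_i'\le1\qquad\text{for all }i.$$

Let $F$ be $X_\pi=\sinh\tau_1$ or $Y_\pi=\phi_L(\sinh\tau_L)$. Then $|F|$, $F'$ and $1/F'$ are at most $e^{4N(|s|+A)}$ at real $s$. By (2),

$$|F(s)|,\ \ |F'(s)|,\ \ \frac1{\mathrm{Re}\,F'(s)}\ \le\ 2e^{4N(|\mathrm{Re}\,s|+A)}\qquad\text{for }s\in S_{\rho/4}.\tag{6}$$

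These bounds hold uniformly in $\theta$.

*Step 4: Contracting the tree.* Put

$$J=2\lceil\log N\rceil,\qquad r=5^{-J}\rho/10,\qquad Q_j=5^{J-j}Q(A,r)\quad(0\le j\le J).$$

Both $5^J$ and $1/r$ are polynomial, and $2Q_0\subseteq S_{\rho/4}$. Let $M_0$ be the maximum of the right side of (6) on $2Q_0$. Let $M$ be the smallest power of two with

$$M\ge\max(Ne^PM_0,\ 16\cdot5^JA,\ 2/r).$$

Then $\log M$ is polynomial. Put $\varepsilon_j=M^{-10(J-j+1)}$.

Let $|v|$ be the number of nodes in the subtree rooted at $v$, and let $|\pi|=|v_L|-|v_1|$. The *quantities of stage $j$* are the following functions of $\theta$:

- the values $h_v$ with $|v|\le2^{\lceil j/2\rceil}$;
- the numbers $X_\pi(s)$ and $Y_\pi(s)$ with $|\pi|<2^{\lfloor j/2\rfloor}$, for each fixed $s\in Q_j$.

We claim that there is a polynomial $\Delta$ such that every quantity of stage $j$ is approximated on $\Theta$ within $\varepsilon_j$ by a complex rational function of degree at most $\Delta^j$. The approximating function may depend on $s$ in an arbitrary way.

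The quantities of stage 0 are inputs and constants, so the claim holds for $j=0$. Assume it for some $j<J$. We need only treat the quantities that are new at stage $j+1$. We write each of them as $G(\zeta^*)$, where $H(\zeta^*)=0$ and $\zeta^*\in Q:=2Q_{j+1}$.

Suppose first that $j=2\ell$. The new quantities are the values $h_v$ with $2^\ell<|v|\le2^{\ell+1}$. Descend from $v$ to a gate $v_1$ with $|v_1|>2^\ell$ all of whose predecessors $u$ satisfy $|u|\le2^\ell$. The path $\pi$ from $v_1$ to $v$ has $|\pi|<2^\ell$. Take

$$G=Y_\pi,\qquad H=X_\pi-z_{v_1},$$

where $z_{v_1}$ is the actual net input of $v_1$. The zero of $H$ is $s^*$. It lies in $Q$ by (5), and $G(s^*)=h_v$.

Suppose next that $j=2\ell+1$. The new quantities belong to paths with $2^\ell\le|\pi|<2^{\ell+1}$ and to points $s\in Q_{j+1}$. Split $\pi$ after the last gate $v_i$ with $|v_i|-|v_1|<2^\ell$. Then $|\pi_1|<2^\ell$ and $|\pi_2|<2^\ell$. Every predecessor $u\ne v_i$ of $v_{i+1}$ has $|u|\le|\pi|<2^{\ell+1}$. Take

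$$H(\zeta)=w_{i+1}Y_{\pi_1}(\zeta)+u_{i+1}-X_{\pi_2}(s-\zeta).$$

Its zero is $\alpha(s)$. By Lemma 3 and (5), we have $|\mathrm{Im}\,\alpha(s)|\le|\mathrm{Im}\,s|$ and $|\alpha(s)|\le A-1+|s|$, so $\alpha(s)\in Q$. By (4), the choice $G(\zeta)=X_{\pi_1}(\zeta)$ yields $X_\pi(s)$, and the choice $G(\zeta)=Y_{\pi_2}(s-\zeta)$ yields $Y_\pi(s)$.

In both cases we apply Lemma 4 with $2^{-p}=M\varepsilon_j\le M^{-9}$. For $\zeta\in3Q$, the points $\zeta$ and $s-\zeta$ lie in $7Q_{j+1}\subseteq2Q_0$. So (6) gives the required bounds on $G$ and $H'$.

The points $\zeta_k$ and $s-\zeta_k$ lie in $5Q_{j+1}=Q_j$, and they do not depend on $\theta$. Hence $G(\zeta_k)$ is a quantity of stage $j$. Apart from a threshold, $H(\zeta_k)$ is a signed sum of at most $N$ quantities of stage $j$, each multiplied by a weight or by 1. Replace these quantities by their approximations. This gives $a_k$ and $b_k$ with error at most $Ne^P\varepsilon_j\le2^{-p}$. By (3), the rational function

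$$\frac{\sum_kc_ka_k\prod_{l\ne k}b_l}{\sum_kc_k\prod_{l\ne k}b_l}$$

approximates the new quantity within $M^{10}\varepsilon_j=\varepsilon_{j+1}$, and its denominator has no zero in $\Theta$.

The number of points $\zeta_k$ is at most $36pA/r$, and $p\le10(J+1)\log M$. So we have substituted polynomially many functions of degree at most $\Delta^j$ into a rational function of polynomial degree. Neither polynomial bound depends on $j$ or $\Delta$. This proves the claim for a suitable $\Delta$.

The output value is a quantity of stage $J$, and $\varepsilon_J\le e^{-B-1}$. Taking the real part of its approximation at most doubles the degree. Together with Step 1 the error is at most $2e^{-B-1}<e^{-B}$, and the degree is at most $2\Delta^J=(NB)^{O(\log N)}$. □

The theorem carries over to other common gates by a linear change of the parameters. This is immediate for $\tanh z=2\sigma(2z)-1$. The ReLU and the leaky ReLU are within $1/\lambda$ of $g(\lambda z)/\lambda$, where $g$ is a convex combination of softplus and the identity, and it suffices to take $\lambda=e^P$.

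For this range of gates the exponent $\log N$ is optimal. Let $K=2^k$. A chain of $O(K)$ gates $\max(z,z/2)$ and linear gates computes the function $\phi$ with $\phi(0)=0$ and slopes $2,1,2,1,\dots$ on $K$ equal parts of $[0,1]$. The sawtooth $2K(\phi(x)-3x/2)$ maps each part onto $[0,1]$ and reads its argument twice. Its $k$-th iterate is therefore computed by a tree with $N=O(2^kK)$ nodes whose inputs are all set to $x$. Any approximation within $1/4$ crosses the level $1/2$ at least $K^k=N^{\Omega(\log N)}$ times, and so has at least this degree.

## 4 Upper Bounds for Nonoverlapping Sigmoidal Networks

We first treat bounded parameters and then remove this restriction. As in (Schmitt, 1999), the bounds hold for the class of all architectures taken together.

**Theorem 5** *Fix a finite set of admissible gate functions. The $B$-margin classifiers of all nonoverlapping networks with these gates, $n$ inputs and at most $N$ nodes are extended by a class of VC dimension $O(N\log N\log(NB))$.*

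**Proof.** There are $2^{O(N\log N)}$ choices of a tree, its gate functions and the signs of its weights. For each choice, apply Theorem 2 with $B+1$ in place of $B$. We obtain a quotient $\Phi/\Psi$ of polynomials. Multiplying both by $\Psi$, we may assume that the denominator is positive.

Wherever the $B$-margin classifier is defined, it equals 1 if and only if $2\Phi-\Psi\ge0$. This inequality has degree $(NB)^{O(\log N)}$ in at most $2N$ parameters. The result follows from (1). □

We now come to the main result.

**Theorem 6** *The $\delta$-robust classifiers of the networks in $\mathcal T_{n,N}$, with arbitrary real parameters, are extended by a class of VC dimension*

$$O\big(N\log N\,(\log N+\log\log(1/\delta))\big).\tag{7}$$

*In particular, (7) bounds $\mathrm{VCdim}_\delta(\mathcal T_{n,N})$.*

**Proof.** We show that each $\delta$-robust classifier is a restriction of the $B$-margin classifier of a nonoverlapping sigmoidal network with at most $N$ nodes, where $B=O(\log(N/\delta))$. Theorem 5 then applies.

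First we remove the linear gates, following Theorem 8 of (Schmitt, 1999). A hidden linear gate is absorbed into its successor, and a linear output gate is replaced by a threshold gate. Robust classifications stay robust, since removing a hidden gate only removes a source of perturbations.

Put $\Lambda=\ln(2/\delta)$ and $\omega_0=4\Lambda/\delta$, so that $\sigma(-\Lambda)=1-\sigma(\Lambda)<\delta/2$. Consider a gate with activation function $g$, and let $\omega$ be the largest absolute value of its weights. We replace it by a sigmoidal gate as follows.

- If $\omega=0$, the gate is constant. We approximate its value within $\delta/2$ by a sigmoidal gate with zero weights and a threshold in $[-\Lambda,\Lambda]$.
- If $\omega>0$, we multiply its parameters by a factor $\lambda$. We take $\lambda=1$ if the gate is sigmoidal and $\omega\le\omega_0$, and $\lambda=\omega_0/\omega$ otherwise. We then clip the threshold to absolute value at most $N\omega_0+\Lambda$.

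Give the predecessors any values in $[-1,1]$. Let $z$ be the net input of the old gate and $h'$ the value of the new one. We claim that

$$g(z-\omega\delta/2)-\delta/2\ \le\ h'\ \le\ g(z+\omega\delta/2)+\delta/2.\tag{8}$$

This is clear for $\omega=0$, so let $\omega>0$. If $|\lambda z|\ge\Lambda$, then the new net input has the sign of $z$ and absolute value at least $\Lambda$, even after clipping. Since $\lambda\le1$ for sigmoidal gates, $h'$ and $g(z)$ lie within $\delta/2$ of the same endpoint of $[0,1]$, and (8) follows.

If $|\lambda z|<\Lambda$, no clipping has taken place. For a sigmoidal gate with $\omega\le\omega_0$ we then have $h'=g(z)$. In the remaining cases $|z|<\omega\delta/4$, and moreover $\omega\delta/4>\Lambda$ if the gate is sigmoidal. Hence the left side of (8) is at most 0 and the right side is at least 1. This proves (8).

Fix $x\in[-1,1]^n$, and let $h_v'$ denote the values in the new network. We show by induction that the old subtree at $v$ has one $\delta$-perturbed computation passing on at least $h_v'+\delta/2$, and another passing on at most $h_v'-\delta/2$.

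For input nodes this is obvious. At a gate, the subtrees of the predecessors are disjoint, so we may choose the high or the low computation in each according to the sign of its weight. The net input is then at least $z+\omega\delta/2$, where $z$ is the old net input on the values $h_u'$. Adding $\delta$ to the resulting value gives at least $h_v'+\delta/2$ by (8). The other direction is symmetric.

Apply this to the output node. If $x$ is classified robustly, then the new output lies on the same side of $1/2$, at distance at least $\delta/2$. All new parameters are at most $N\omega_0+\Lambda$ in absolute value. □

**Corollary 7** *Let $2n\le N=O(n)$, and let $c\ge1$ and $\varepsilon>0$ be constants.*

*(a) If $2^{-n^c}\le\delta\le1/(8n)$, then $\mathrm{VCdim}_\delta(\mathcal T_{n,N})$ is $\Omega(n\log n)$ and $O(n\log^2n)$. The same holds if all gates are sigmoidal.*

*(b) If $\mathrm{VCdim}_\delta(\mathcal T_{n,N})\ge n^{1+\varepsilon}$, then $\log(1/\delta)\ge2^{\Omega(n^\varepsilon/\log n)}$.*

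**Proof.** Only the lower bound in (a) needs comment. Theorem 1 of (Schmitt, 1999) shatters $\Omega(n\log n)$ binary vectors by nonoverlapping networks with at most $2n$ nodes. Each of these networks is a disjunction of threshold gates with weights 1 and threshold 2. Use the thresholds $3/2$ at the hidden gates and $1/2$ at the output, multiply all parameters by a large number, and make the gates sigmoidal. For $\delta\le1/(8n)$ the resulting classifications are $\delta$-robust. □

The extending classes consist of total functions, so the usual learning bounds apply to them. If a class has VC dimension $d$, then minimizing the empirical error on $O((d+\log(1/\eta))/\varepsilon^2)$ examples yields, with probability at least $1-\eta$, an error within $\varepsilon$ of the best in the class (Anthony and Bartlett, 1999, Chapter 4). The second part of the next corollary involves neither a margin nor a robustness condition.

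**Corollary 8** *Let examples be drawn from a distribution on $[-1,1]^n\times\{0,1\}$, and let $0<\varepsilon,\eta<1/2$. In each of the following cases, $O((d+\log(1/\eta))/\varepsilon^2)$ examples suffice to find, with probability at least $1-\eta$, a hypothesis of error at most $\mathrm{opt}+\varepsilon$.*

*(a) The distribution is arbitrary, and $d$ is given by (7). Here $\mathrm{opt}$ is the infimum, over the networks in $\mathcal T_{n,N}$, of the probability that an example is not classified both correctly and $\delta$-robustly.*

*(b) The inputs have density at most $e^B$ with respect to the uniform distribution, and $d=N\log N\log(NB\log(1/\varepsilon))$. Here $\mathrm{opt}$ is the infimum of the ordinary error over all nonoverlapping sigmoidal networks with at most $N$ nodes, weights $e^{-B}\le|w|\le B$, and thresholds $|t|\le B$.*

**Proof.** Part (a) follows from Theorem 6. In (b), all net inputs are at most $NB$ in absolute value. The derivative of the output $f$ with respect to $x_1$ is a single product along the path from this input. It therefore has constant sign and absolute value at least $e^{-O(N^2B)}$. So the event $|f(x)-1/2|<e^{-B'}$ has probability at most $\varepsilon/2$ for some $B'=O(N^2B+\log(1/\varepsilon))$. Apply Theorem 5 with $B'$. □

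## 5 Networks with Limited Overlap

We now ask how the sample complexity grows when overlap is admitted gradually. We say that a network has *overlap depth at most $D$* if its gates can be assigned levels $1,\dots,D$ such that levels never decrease along an edge and each gate has at most one successor on its own level. The overlap depth never exceeds the depth, and it is 1 for nonoverlapping networks. We also allow weight sharing.

**Theorem 9** *Consider an architecture with admissible gates, overlap depth at most $D$, and $W$ weights and thresholds, each of which equals one of $q$ free parameters. Its $B$-margin classifiers are extended by a class of VC dimension $O(qD\log W\log(WB))$.*

**Proof.** We may assume that $D\le W$. Fix the signs of the parameters, which can be done in $2^q$ ways.

For a gate $v$, consider the gates of its level from which $v$ can be reached. They form a tree. Give every edge that enters this tree from an input or a lower level an input node of its own. The result is a nonoverlapping network $T_v$ with at most $W$ nodes.

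As in Step 1 above, there is a $C=(WB)^{O(1)}$ such that all values are at most $e^C$ in absolute value, and such that every $T_v$ is $e^C$-Lipschitz in its inputs with respect to the maximum norm. Apply Theorem 2 to each $T_v$ with $B'=B+1+(C+1)D$, and substitute the approximations into each other level by level.

By induction, the error at level $j$ is at most $e^{(C+1)j-B'}\le e^{-B-1}$. In particular, all arguments remain in the range allowed by Theorem 2. Each level multiplies the degree by $(WB)^{O(\log W)}$. We conclude with (1), as in the proof of Theorem 5. □

For example, consider a recurrent sigmoidal network with $q$ parameters and $D$ layers whose only cycles are self-loops. Unfolded over $T$ steps, it still has overlap depth at most $D$. The bound becomes $O(qD\log(qT)\log(qTB))$. For unrestricted feedback the VC dimension can be $\Omega(qT)$ (Koiran and Sontag, 1998).

The factor $D$ cannot be improved. This follows from the bit extraction technique of Koiran and Sontag (1997) and Bartlett et al. (1998). We include a version that makes the precision explicit.

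**Proposition 10** *For $k,D\ge1$ there is a sigmoidal architecture with $O(k+D)$ parameters and overlap depth at most $D+1$ that shatters $kD$ binary vectors with a constant margin, using parameters of size $O(\log(2D))$. The classifications are $\delta$-robust for some $\delta=2^{-O(D)}/k$.*

**Proof.** Three sigmoidal gates compute

$$\psi(y)=\sigma\Big(c\big[\sigma(c(y-\tfrac14))-\sigma(c(y-\tfrac34))-\tfrac12\big]\Big).$$

For a large constant $c$, the function $\psi$ is below $0.1$ at $0.1$ and $0.9$, and above $0.9$ at $0.4$ and $0.6$. So the images of $I_0=[0.1,0.4]$ and $I_1=[0.6,0.9]$ both contain $I_0\cup I_1$. Choosing preimages backwards, we find for any bits $b_1,\dots,b_D$ a point $y$ with $\psi^{j-1}(y)\in I_{b_j}$ for all $j$.

The network has inputs $x\in\mathbb R^k$ and $x'\in\mathbb R^D$. It computes

$$y_1=\sigma\Big(\sum_ia_ix_i\Big),\qquad y_{j+1}=\psi(y_j),\qquad r_j=\sigma\big(10\ln(8D)\,(y_j+x_j'-\tfrac32)\big),$$

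and it outputs $\sigma(\sum_jr_j-\frac12)$. We put $y_j$ and the gates feeding it on level $j$, and the remaining gates on level $D+1$.

Take as examples all pairs $(e_i,e_j)$ of unit vectors, with arbitrary labels $b_{ij}$. Choose $a_i$ so that $\sigma(a_i)$ is the point belonging to $b_{i1},\dots,b_{iD}$. On input $(e_i,e_j)$, the sum of the $r_l$ is at least $7/8$ if $b_{ij}=1$, and at most $1/8$ otherwise. Perturbations of size $\delta$ change the output by at most $2^{O(D)}k\delta$. □

Taking $k=D$ to be a small multiple of $N$, we obtain the separation announced in the introduction.

**Corollary 11** *Let $N\le\log(1/\delta)\le2^{o(N/\log N)}$. Then $\mathrm{VCdim}_\delta(\mathcal T_{n,N})=o(N^2)$, whereas a single sigmoidal architecture with $O(N)$ parameters has $\mathrm{VCdim}_\delta=\Omega(N^2)$. If $\log(1/\delta)$ is polynomial in $N$, the first quantity is $O(N\log^2N)$.*

## 6 A Note on Nonmonotonic Gates

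Theorem 5 covers softplus, which is a smooth version of the ReLU. Another smooth version in common use is $g(z)=z\sigma(z)$, which has a shallow minimum on the negative axis. This minimum is enough to restore the quadratic behaviour.

**Proposition 12** *There are nonoverlapping architectures with $N$ nodes, gates $g(z)=z\sigma(z)$ and a linear output gate whose $B$-margin classifiers have VC dimension $\Omega(N^2)$ for some $B=O(N)$.*

**Proof.** The function $\psi(z)=30g(z)+3$ is positive at $-4$ and $0$, and less than $-4$ at $-2$ and $-1$. Put $I_0=[-4,-2]$ and $I_1=[-1,0]$. As before, for any bits $b_{ij}$ with $1\le i,j\le k$ there are numbers $a_i$ with $\psi^{j-1}(a_i)\in I_{b_{ij}}$.

Use a chain of $k$ gates with net inputs

$$z_1=\sum_ia_ix_i+x_1',\qquad z_{l+1}=30g(z_l)+x_{l+1}',$$

and let the output be $g(z_k)+1/2$. This network has $3k+1$ nodes. For example $(i,j)$, set $x=e_i$, set $x_l'=3$ for $2\le l\le j$ and $x_l'=0$ otherwise, and then add $3/2$ to $x_j'$.

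Now $z_j=\psi^{j-1}(a_i)+3/2$ is at least $1/2$ if $b_{ij}=1$, and at most $-1/2$ otherwise. For $l\ge j$ we have $z_{l+1}=30\sigma(z_l)z_l$. Also $z_l\ge-12$, because $g\ge-1/e$. Each further step therefore preserves the sign and reduces the absolute value by at most a constant factor. All $k^2$ examples are classified as required, with margin $2^{-O(k)}$. □

## 7 Conclusions

We have shown that forbidding overlap lowers the sample complexity of sigmoidal networks far more than a count of the weights would suggest. At any polynomial precision the VC dimension of nonoverlapping networks is $O(N\log^2N)$, for every depth and for arbitrary weights. For general architectures with admissible gates and polynomial $B$, the worst-case VC dimension of the $B$-margin classifiers is the number of parameters times the overlap depth, up to logarithmic factors. With these gates and at this precision, a quadratic VC dimension requires values to be reused at almost linearly many successive levels.

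A factor $\log n$ remains between the two bounds in Corollary 7(a), and our results concern sample size rather than computing time. The main open problem is whether the term $\log\log(1/\delta)$ can be removed from Theorem 6. A nearly linear bound on the ordinary VC dimension would follow if a largest shattered set could always be realized with quasi-polynomially many bits. Conversely, any construction that shatters $n^{1+\varepsilon}$ points must depend on doubly exponentially small differences between node values.

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, pages 658–671.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge.

Austin, A. P., Kravanja, P., and Trefethen, L. N. (2014). Numerical algorithms based on analytic function values at roots of unity. *SIAM Journal on Numerical Analysis*, 52:1795–1821.

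Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17.

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173.

Bartlett, P. L. and Williamson, R. C. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8:625–628.

Brent, R. P. (1974). The parallel evaluation of general arithmetic expressions. *Journal of the Association for Computing Machinery*, 21:201–206.

Casey, M. (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8:1135–1178.

Fathollah Pour, A. and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. arXiv:2305.18423.

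Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Hancock, T. R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping Perceptron networks from examples and membership queries. *Machine Learning*, 16:161–183.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198.

Koiran, P. and Sontag, E. D. (1998). Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63–79.

Li, J., Reichman, D., Williams, R., and Wu, T. (2026). New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.

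Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10:1071–1095.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346.

Paturi, R. and Saks, M. E. (1994). Approximating threshold circuits by rational functions. *Information and Computation*, 112:257–272.

Schmitt, M. (1999). On the sample complexity for nonoverlapping neural networks. *Machine Learning*, 37:131–141.

Siu, K.-Y., Roychowdhury, V. P., and Kailath, T. (1994). Rational approximation techniques for analysis of neural networks. *IEEE Transactions on Information Theory*, 40:455–466.

Spira, P. M. (1971). On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Conference on System Sciences*, pages 525–527.

Telgarsky, M. (2017). Neural networks and rational functions. In *Proceedings of the 34th International Conference on Machine Learning*, pages 3387–3393.

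Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
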